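# How Many Probes Preserve a Symmetric Norm of the Edit Response?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-based knowledge editors summarize a bank of unrelated activations by one second-moment matrix. That matrix does not determine the expected maximum response to an edit, or other tail risks. We ask how much of the bank must be kept instead, for an arbitrary symmetric norm of the response. The answer is an explicit quantity $W(d)$, computed from the norms of 0–1 vectors. Any $n$ probes in $\mathbb R^d$ can be replaced by about $W(d)$ of them, with multiplicities, so that the norm is preserved within $1\pm\varepsilon$ in every direction. When $d\ge C\log n$, some banks need about $\min\{n,W(d)\}$ probes even for a factor of two. Here "about" hides factors polynomial in $\log n$ and $1/\varepsilon$, both in front of $W$ and in its argument. The selection does not depend on the norm: one reweighted bank serves every norm that its size allows. For the expected maximum over $M$ probes, $O(Md\varepsilon^{-2}\log^5 n)$ probes preserve all budgets up to $M$. For $M$ between a large constant and $e^{cd}$, any stored statistic that yields constant-factor placement at every target needs $\Omega(Md^2/\log M)$ bits in the worst case.

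## 1 Introduction

An editor such as ROME (Meng et al., 2022) reduces its probes to a $d\times d$ matrix and uses it for every later edit. For the mean squared response, nothing is lost. Anonymous (2027) studies the expected maximum response over a probe budget. That paper shows that covariance placement is optimal at all targets and budgets only under spherical symmetry of the symmetrized whitened law, and that it can otherwise lose an unbounded factor. Its remedy optimizes over the stored probes, for each target and budget. This leaves open what should replace the covariance, and how large the replacement must be.

On a finite bank, the expected maximum is a symmetric norm of the vector of responses. So are the root mean square, the tail averages, and the $\ell_p$, Orlicz and Lorentz norms. We treat the whole class. In numerical linear algebra this is the problem of row sampling for subspace embeddings. It is well understood for $\ell_p$ through Lewis weights, which depend on $p$ and use the fact that the loss is a sum over rows. For general symmetric norms, the best reduction we know has an approximation guarantee no better than order $\sqrt d$ (Song et al., 2019).

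- **A size formula for every symmetric norm.** Upper and lower bounds on the worst-case number of retained probes are given by the same function $W$, up to powers of $\varepsilon^{-1}\log n$ in the size and the dimension (Theorems 1 and 2).
- **One selection for all norms.** The selection never evaluates a norm. With further logarithmic factors in size, it is computed in time nearly linear in the input plus $d^3$ (Theorem 3 and Proposition 4).
- **The memory cost of a budget.** For well-conditioned banks and $M$ between a large constant and $e^{cd}$, constant-factor placement at budget $M$ takes $Md^2$ bits in the worst case, up to logarithmic factors. The lower bound covers arbitrary encodings (Corollary 5 and Theorem 6).

## 2 Problem Setup

A *bank* is a matrix $A\in\mathbb R^{n\times d}$, $n\ge3$, whose rows $x_1,\dots,x_n$ are the probes. A key direction $z$ has response vector $Az$. We write $|z|$ for the Euclidean norm and $\log$ for the natural logarithm. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

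**Symmetric norms.** A norm on $\mathbb R^n$ is *symmetric* if permutations and sign changes of the coordinates leave it unchanged. With $I_1,\dots,I_M$ independent and uniform on $\{1,\dots,n\}$, the expected maximum is
$$\|y\|_{(M)}=\mathbb E\max_{j\le M}|y_{I_j}|,\qquad R_M(z)=\|Az\|_{(M)}.$$

**Reweightings.** A *reweighting* of $A$ is an $n\times d$ matrix $\tilde A$ each of whose rows is a row of $A$. Its *size* is its number of distinct rows. It *$\varepsilon$-preserves* a norm if
$$(1-\varepsilon)\|Az\|\le\|\tilde Az\|\le(1+\varepsilon)\|Az\|\qquad\text{for all }z\in\mathbb R^d .$$
Minimizing $\|\tilde Az\|$ then loses at most a factor $(1+\varepsilon)/(1-\varepsilon)$, for any target and any feasible subspace.

**The size function.** Let $\phi(k)$ be the norm of a vector with $k$ ones and $n-k$ zeros. For real $D\ge1$, define
$$W(D)=D\cdot\max\left\{\frac mk\left(\frac{\phi(k)}{\phi(m)}\right)^2:\ 1\le k\le m\le n,\ \ \phi(m)\le\sqrt D\,\phi(k)\right\}.\tag{1}$$

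Table 1: The size function, up to constant factors.

| Norm | $\phi(k)$ | $W(D)$ |
|---|---|---|
| $\ell_p$ and Lorentz norms of exponent $p\le2$ | $k^{1/p}$ | $D$ |
| The same for $p>2$, with $D^{p/2}\le n$ | $k^{1/p}$ | $D^{p/2}$ |
| Sum of the $j$ largest magnitudes | $\min\{k,j\}$ | $Dn/j$ |
| Expected maximum, $M\le n$, $D\ge4$ | $1-(1-k/n)^M$ | $DM$ |

For the last row, $k/n\le\phi(k)\le kM/n$ gives $W(D)\le DM$. The pair $k=\lceil n/M\rceil$, $m=n$ gives $W(D)\ge DM/8$.

## 3 How Many Probes a Symmetric Norm Needs

**Theorem 1 (One reweighting for all symmetric norms).** *Let $A$ be any bank, $0<\varepsilon\le1/2$ and $N\ge1$. Put $d_+=Cd\varepsilon^{-2}\log^4n$. There is a reweighting of size at most $N$ that simultaneously $\varepsilon$-preserves every symmetric norm satisfying*
$$C\varepsilon^{-1}\log^5n\cdot W(d_+)\le N .$$

The converse lets the selection depend on the norm. It also lets the retained responses be rescaled and combined in any monotone way.

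**Theorem 2 (Converse for every symmetric norm).** *Fix a symmetric norm and $K\ge1$, and suppose that $d_-=d/(300K^2\log n)\ge1$. There is a bank $A$ with the following property. If $F(z)$ is a coordinatewise nondecreasing function of $(|x_i^\top z|)_{i\in I}$ and $\|Az\|\le F(z)\le K\|Az\|$ for all $z$, then*
$$|I|>\tfrac18\min\{n,W(d_-)\}.$$

Let $N^*(d)$ be the worst-case number of probes that a method designed for one given norm needs for a factor of two. By the two theorems, the norm-independent selection reaches accuracy $\varepsilon$ with
$$C\varepsilon^{-1}\log^5n\cdot N^*\big(\lceil Cd\varepsilon^{-2}\log^5n\rceil\big)$$
probes.

The converse explains formula (1). Take $m/k$ nearly orthogonal probes in $s$ dimensions, each of multiplicity $k$. Up to logarithms, a direction aligned with one of them gives $k$ responses of size $\sqrt s$ against at most $m$ responses of size one. That probe cannot be dropped once $s$ exceeds $(\phi(m)/\phi(k))^2$, and $\mathbb R^d$ holds $d/s$ such configurations. Theorem 1 says that no bank is substantially harder.

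### 3.1 A comparison of tails that mentions no norm

For $y\in\mathbb R^n$ and $t>0$, put
$$H_t(y)=\sum_i(|y_i|-t)_+,\qquad G_t(y)=\sum_i\min\Big\{|y_i|,\frac{y_i^2}t\Big\}\,\mathbf 1\Big\{|y_i|\ge\frac t{4\sqrt d}\Big\}.$$

**Theorem 3 (Tail comparison).** *For every bank $A$, integer $Q\ge1$ and $0<\varepsilon\le1/2$, there is a reweighting of size at most $CQd\varepsilon^{-1}\log^5n$ such that, for all $z$ and all $t>0$, the vectors $y=Az$ and $\tilde y=\tilde Az$ satisfy*
$$H_t(\tilde y)\le H_t((1+\varepsilon)y)+\frac{G_t(\tilde y)}Q,\qquad H_t(y)\le H_t((1+\varepsilon)\tilde y)+\frac{G_t(\tilde y)}Q .\tag{2}$$

The construction stores many disjoint sets of $2d$ probes, each of which bounds the responses of all remaining probes. It then discards a random half of the remainder, doubles the other half, and repeats. The main step in the analysis is that, at resolution $t$, the remaining responses can be described with only $\sum_j\min\{1,y_j^2/t^2\}$ parameters. The sum runs over any one stored set. A direction that is hard to sample must therefore have substantial responses on every stored set, and these pay for the sampling error (Section A). Majorization turns (2) into Theorem 1 (Section B).

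**Proposition 4 (Fast selection).** *With $d$ replaced by $Cd\log^2n$ in the size bounds and in $G_t$, the reweightings of Theorems 1 and 3 can be computed with probability at least $1-1/n$ in $O((\operatorname{nnz}(A)+n+d^3)\log^4n)$ arithmetic operations.*

Here $\operatorname{nnz}$ counts nonzero entries. Appending a column $b$ to $A$ gives the same reduction for the regression problem $\min_z\|Az-b\|$.

## 4 The Memory Cost of a Probe Budget

For specific families, direct use of (2) improves the dependence on $\varepsilon$.

**Corollary 5 (All budgets and all exponents).** *Let $0<\varepsilon\le1/2$.*

1. *Every bank has a reweighting of size at most $CMd\varepsilon^{-2}\log^5n$ that $\varepsilon$-preserves $\|\cdot\|_{(m)}$ for all $m\le M$.*
2. *For fixed $P\ge1$, every bank has a reweighting of size at most $C_Pd^{\max\{1,P/2\}}\varepsilon^{-2}\log^6n$ that $\varepsilon$-preserves $\ell_p$ for all $1\le p\le P$.*
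3. *For every law on $\mathbb R^d$ with finite first moment, some law with at most $CMd\varepsilon^{-2}\log^5(Md/\varepsilon)$ atoms reproduces $\mathbb E\max_{j\le m}|z^\top X_j|$, for iid probes $X_j$, within $1\pm\varepsilon$ for all $z$ and all $m\le M$.*

An editor could store moments, a fitted model or some other encoding in place of probes. This saves at most logarithmic factors in the worst case. Call a bank *well conditioned* if $\frac14I\preceq A^\top A/n\preceq4I$. Call $z$ a *$K$-optimal placement* for $a\ne0$ if $a^\top z=1$ and $R_M(z)\le K\min_{a^\top z'=1}R_M(z')$.

**Theorem 6 (No much smaller statistic suffices).** *For every $K\ge1$ there is $c_K>0$ such that, whenever $1/c_K\le M\le e^{c_Kd}$, the following holds for some $n\le Md$. Suppose every well-conditioned $n\times d$ bank is encoded in $b$ bits, from which a $K$-optimal placement can be computed for every target. Then*
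$$b\ge c_K\frac{Md^2}{\log M}.$$

On a well-conditioned bank, entries have magnitude at most $2\sqrt n$ and $R_M(z)\ge|z|/(2\sqrt n)$. The probes of Corollary 5(1) can therefore be rounded to multiples of $\varepsilon/\sqrt{nd}$, at a further relative error of $\varepsilon$. For fixed $K>1$, this gives an encoding with $O(Md^2\log^6n)$ bits.

## 5 Related Work

The budget-dependent placement problem is due to Anonymous (2027), who also observes that the empirical expected maximum is an ordered weighted $\ell_1$ norm.

Sampling for $\ell_p$ goes back to Bourgain et al. (1989) and Talagrand (1990). See Cohen & Peng (2015) and Woodruff & Yasuda (2023) for algorithms, and Li et al. (2021) for lower bounds. A recent preprint (arXiv:2612.13781) gives simultaneous discretization of linear size for $0<p\le2$. These results have fewer logarithmic factors than ours. Musco et al. (2022) and Jambulapati et al. (2024) treat more general losses that are sums over rows. Jambulapati et al. (2023) sparsify sums of norms. Applied to $M$-tuples of probes, their theorem already gives about $Md/\varepsilon^2$ probes for a single budget, arranged as a weighted list of tuples.

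For general symmetric norms, Błasiok et al. (2017) characterize the streaming complexity of one vector through the modulus $\operatorname{mmc}$. It is the largest ratio, over $m\le n$, between the maximum and the median of the norm on the unit sphere of $\mathbb R^m$. Song et al. (2019) obtain regression within a factor $\sqrt d\cdot\operatorname{mmc}\cdot\operatorname{polylog}n$ in input-sparsity time, and within $1+\varepsilon$ for a class of Orlicz norms. On that sphere the maximum is at least $\phi(k)/\sqrt k$ for $k\le m$, and the median is at most $C\phi(m)\sqrt{\log n/m}$. Hence $W(D)\le CD\operatorname{mmc}^2\log n$, and Proposition 4 gives a factor $1+\varepsilon$ with $d\operatorname{mmc}^2\varepsilon^{-3}\operatorname{polylog}n$ distinct rows. Braverman et al. (2019) construct simultaneous coresets for ordered objectives in clustering.

Several of our tools are borrowed. The stored sets are volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023). Koutis (2014) sparsifies graphs by storing disjoint spanners and sampling the rest. In one dimension the scheme resembles relative-error quantile sketches (Cormode et al., 2021). Lemma 8 adapts the mistake-bound approach to covering numbers (Zhang, 2002). Section D uses uniform sampling as in Cohen et al. (2015). Lemma 10 is a variant of known bounds for approximately orthogonality-preserving maps (Khurana, 2024; Anonymous, 2027).

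## 6 Conclusion

Up to powers of $\varepsilon^{-1}\log n$ in size and dimension, the number of probes that a symmetric risk needs in the worst case is determined by its values on 0–1 vectors. One selection attains this number for all such risks, so an editor can fix its memory first and choose the target and the risk later. For the expected maximum, in the range of Theorem 6, a budget of $M$ probes costs about as much memory as $M$ covariance matrices. We have not determined the optimal logarithmic factors or the optimal dependence on $\varepsilon$ for general norms. The lower bound against arbitrary encodings is proved only for the expected maximum.

## References

Anonymous. When does covariance minimize the expected maximum edit response? Submission to *ICLR*, 2027.

arXiv:2612.13781. Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$. 2026.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

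R. Bhatia. *Matrix Analysis*. Springer, 1997.

J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, and L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

V. Braverman, S. Jiang, R. Krauthgamer, and X. Wu. Coresets for ordered weighted clustering. *ICML*, 2019.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. *PODS*, 2021.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 17, 2016.

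A. Jambulapati, J. Lee, Y. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.

A. Jambulapati, J. Lee, Y. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

D. Khurana. On approximately orthogonality preserving and reversing operators. arXiv:2409.12546, 2024.

I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014.

Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50, 2021.

K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. *NeurIPS*, 2022.

C. Musco, C. Musco, D. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.

Z. Song, R. Wang, L. Yang, H. Zhang, and P. Zhong. Efficient symmetric norm regression via linear sketching. *NeurIPS*, 2019.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108, 1990.

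D. Woodruff and T. Yasuda. Online Lewis weight sampling. *SODA*, 2023.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

**Guide to the appendices.** Section A proves Theorem 3. Section B derives Theorem 1 and Corollary 5. Section C proves the two lower bounds, and Section D gives the fast selection.

## A Proof of the tail comparison

### A.1 Dominating sets

A set $S$ of rows *dominates* $x$ if $(x^\top z)^2\le\sum_{j\in S}(x_j^\top z)^2$ for all $z$. By duality, this holds exactly when $x=\sum_{j\in S}c_jx_j$ for some coefficient vector with $|c|\le1$.

**Lemma 7 (Volumetric spanner).** *Every finite family of vectors in $\mathbb R^d$ has a subfamily of at most $2d$ vectors that dominates all its members.*

*Proof.* We may assume that the family has more than $2d$ members and a nonzero span. Choose $2d$ members $S$ maximizing the determinant of $\sum_{j\in S}x_jx_j^\top$ on that span. Add any other member $x$. The leverage scores of these $2d+1$ vectors sum to at most $d$. Deleting a vector multiplies the determinant by one minus its leverage. By maximality, $x$ has the smallest leverage, which is below $1/2$. Hence
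$$(x^\top z)^2\le\tfrac12\Big[(x^\top z)^2+\sum_{j\in S}(x_j^\top z)^2\Big].\qquad\square$$

**Lemma 8 (Sparse description of the responses).** *Let $S$ and $V$ be disjoint sets of rows, with $S$ dominating every row of $V$. There is a dictionary of at most $n$ vectors in $\mathbb R^V$ with the following property. For every $z$ and $\gamma>0$, some linear combination $p$ of at most*
$$\sum_{j\in S}\min\{1,(x_j^\top z)^2/\gamma^2\}$$
*dictionary vectors satisfies $|p_i-x_i^\top z|\le\gamma$ for all $i\in V$.*

*Proof.* Write $x_i=\sum_{j\in S}c_{ij}x_j$ with $|c_i|\le1$, and let $B$ have rows $c_i$, $i\in V$. The dictionary consists of $Be_j$ for $j\in S$ and $Bc_i$ for $i\in V$. The response vector on $V$ is $Bb$, where $b=(x_j^\top z)_{j\in S}$.

Let $u^0$ be $b$ with the coordinates of magnitude above $\gamma$ set to zero, and start from $u=u^0$. While some $|c_i^\top u|>\gamma$, replace $u$ by $u-(c_i^\top u)c_i$. Each step lowers $|u|^2$ by more than $\gamma^2$, so there are at most $|u^0|^2/\gamma^2$ steps. At the end take $p=B(b-u)$. It uses one dictionary vector for each large coordinate and one for each step. $\square$

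### A.2 One halving step

Let $S_1,\dots,S_L,V$ be disjoint sets of rows, with $L\le n$ and $|V|$ even. Suppose each $S_l$ has at most $2d$ rows and dominates every row of $V$. Put $S=\bigcup_lS_l$. Pair the rows of $V$, and form $V'$ by choosing one row from each pair, independently and uniformly. For $f\in\mathbb R^V$, write
$$\mu(f)=\sum_{i\in V}f_i,\qquad\mu'(f)=2\sum_{i\in V'}f_i .$$
For the rest of this section, $y_i=|x_i^\top z|$, and scalar functions act coordinatewise. Put
$$h(u)=(u-1)_+,\qquad g(u)=\min\{u,u^2\}\,\mathbf 1\{u\ge1/(2\sqrt d)\}.$$

**Lemma 9 (Halving).** *Let $1/n\le\eta\le1$ and $\lambda=e^{5\eta}$. With probability at least $1-n^{-4}$, for every $z$ and both orderings $(\nu,\nu')$ of $\mu,\mu'$,*
$$\nu(h(y))\le\nu'(h(\lambda y))+\frac{C\log^3n}{\eta L}\sum_{j\in S}g(\lambda y_j).$$

*Proof.* We first treat the ramp $\rho(u)=\min\{h(u),1\}$. Let $\gamma_k=2^{-k}$, and let $k_*$ be the first index with $\gamma_{k_*}\le\eta$. Then $2^{k_*}\le2/\eta\le2n$.

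*Step 1: finite families.* Merge the $L$ dictionaries of Lemma 8 into one with at most $n^2$ vectors. For integers $0\le k\le k_*$ and $s\ge1$, let $\mathcal F_{k,s}$ consist of the vectors
$$f_i=\gamma_k\big\lfloor\rho(|p_i|-\gamma_k)/\gamma_k\big\rfloor,\qquad i\in V,\tag{3}$$
where $p$ is a combination of at most $s$ dictionary vectors. Put $\mathcal F_{-1,s}=\{0\}$.

Once the dictionary vectors are chosen, $f$ is determined by the signs of at most $2^{k+1}n$ affine functions of the $s$ coefficients. Any $q$ affine functions of $s$ variables have at most $(2q+1)^s$ sign patterns. Hence $|\mathcal F_{k,s}|\le n^{Cs}$.

For fixed $v$, the difference $\mu'(v)-\mu(v)$ is a Rademacher sum whose squared coefficients total at most $2|v|^2$. Hoeffding's inequality and a union bound over $k$ and $s$ give, with probability at least $1-n^{-4}$,
$$|\mu'(v)-\mu(v)|\le|v|\sqrt{C_0s\log n}\tag{4}$$
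for every $v\in\mathcal F_{k,s}-\mathcal F_{k-1,s}$, and also for the indicator of the support of every such $v$. Here $C_0$ is absolute. We work on this event.

*Step 2: chaining.* Fix $z$, and put
$$E=\{i\in V:y_i>1\},\qquad m=\min\{\mu(\mathbf 1_E),\mu'(\mathbf 1_E)\},\qquad\sigma=\min_l\sum_{j\in S_l}\min\{1,y_j^2\}.$$
If $\sigma<1$, domination makes $E$ empty, and (6) below is trivial. Suppose $\sigma\ge1$. In each $S_l$, the responses below $1/(2\sqrt d)$ contribute at most $1/2$ to the sum. Therefore
$$\sigma\le\frac2L\sum_{j\in S}\psi(y_j),\qquad\psi(u)=\min\{1,u^2\}\,\mathbf 1\{u\ge1/(2\sqrt d)\}.\tag{5}$$

Apply Lemma 8 with $\gamma=\gamma_k$ to the set attaining $\sigma$, and define $f^k$ by (3). Then $f^k\in\mathcal F_{k,s_k}$ with $s_k=\lfloor4^k\sigma\rfloor$, and
$$\rho(y-3\gamma_k)\le f^k\le\rho(y).$$
With $f^{-1}=0$, the link $v^k=f^k-f^{k-1}$ has entries of magnitude at most $6\gamma_k$ and support $E_k\subseteq E$.

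Write $\tau_k=C_0s_k\log n$. Applying (4) to $\mathbf 1_{E_k}$ gives $|E_k|\le2\mu'(\mathbf 1_{E_k})+\tau_k$. Since also $|E_k|\le\mu(\mathbf 1_E)$, we have $|E_k|\le2m+\tau_k$. Applying (4) to $v^k$ now gives
$$|\mu'(v^k)-\mu(v^k)|\le6\gamma_k\sqrt{\tau_k(2m+\tau_k)}\le C\sqrt{m\sigma\log n}+C2^k\sigma\log n .$$
Sum over the $O(\log n)$ indices $k\le k_*$ and use the arithmetic–geometric mean inequality:
$$|\mu'(f^{k_*})-\mu(f^{k_*})|\le\eta m+C\eta^{-1}\sigma\log^3n .$$
For $u\ge0$,
$$\rho\Big(\frac u{1+3\eta}\Big)\le\rho(u-3\eta),\qquad\rho(u)+\eta\mathbf 1\{u>1\}\le(1+\eta)\rho((1+\eta)u).$$
Since $m\le\nu'(\mathbf 1_E)$, these inequalities and (5) yield
$$\nu\Big(\rho\Big(\frac y{1+3\eta}\Big)\Big)\le(1+\eta)\,\nu'\big(\rho((1+\eta)y)\big)+\frac{C\log^3n}{\eta L}\sum_{j\in S}\psi(y_j).\tag{6}$$

*Step 3: summing over heights.* Apply (6) to $2^{-a}(1+3\eta)z$, multiply by $2^a$, and sum over integers $a\ge0$. We have
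$$\sum_a2^a\rho(2^{-a}u)=h(u),\qquad\sum_a2^a\psi(2^{-a}u)\le4g(u),\qquad(1+\eta)h(u)\le h((1+\eta)u).$$
The claim follows because $(1+\eta)^2(1+3\eta)\le\lambda$, and $h$ and $g$ are nondecreasing. $\square$

### A.3 The construction

*Proof of Theorem 3.* Put $\eta=\varepsilon/(20\log n)$ and $L=\lceil C_1Q\varepsilon^{-1}\log^4n\rceil$, with $C_1\ge20$ large. If $L>n$, take $\tilde A=A$. Otherwise $\eta\ge1/n$.

At level $j=0,1,\dots$, every active row has multiplicity $2^j$. Initially all rows are active. At each level:

1. Apply Lemma 7 to the active rows $L$ times, removing the selected set each time. Call the union $S^{(j)}$.
2. Remove one further row if an odd number remain. Store all removed rows with multiplicity $2^j$.
3. Halve the remaining rows, using an outcome for which Lemma 9 holds. The survivors are active at the next level.

The total multiplicity stays equal to $n$, and there are at most $\log_2n$ nontrivial halvings. At most $(2Ld+1)(1+\log_2n)$ rows are stored, which gives the size bound.

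Let $\Phi_j(z)$ be the sum of $h(y_i)$, with multiplicities, over the stored and active rows at the start of level $j$. The contribution of stored rows does not decrease when $z$ is replaced by $\lambda z$. Lemma 9 therefore gives
$$\Phi_{j+1}(z)\le\Phi_j(\lambda z)+\frac{C\log^3n}{\eta L}\,2^j\sum_{i\in S^{(j)}}g(\lambda y_i),$$
and the same inequality with $\Phi_j$ and $\Phi_{j+1}$ exchanged.

Iterate in either direction. The accumulated dilation is at most $\lambda^{\log_2n}\le1+\varepsilon\le2$. Each row of $S^{(j)}$ appears in $\tilde A$ with multiplicity $2^j$, so
$$\sum_j2^j\sum_{i\in S^{(j)}}g(2y_i)\le4G_1(\tilde Az).$$
For large $C_1$ this proves (2) at $t=1$. Replacing $z$ by $z/t$ proves it for all $t>0$. $\square$

## B From tails to norms

Let $T_k(y)$ be the sum of the $k$ largest magnitudes in $y$, padded with zeros when $k>n$. Then
$$T_k(y)=\inf_{t>0}\{kt+H_t(y)\}.\tag{7}$$
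Ky Fan's dominance theorem (Bhatia, 1997, Ch. IV) states that if $T_k(u)\le T_k(v)$ for all $k$, then $\|u\|\le\|v\|$ for every symmetric norm. In particular,
$$\|y\|\ge\phi(m)\,T_m(y)/m\qquad(m\le n).\tag{8}$$

For an integer $r\ge1$, form $D_ry$ by sorting the magnitudes of $y$ in decreasing order and averaging consecutive blocks of length $r$, with zero padding. Thus $T_k(D_ry)=T_{kr}(y)/r$. Below, sums over $s$ run over $s\in\{1,4,16,\dots\}$ with $s\le d$.

We first show that
$$G_t(y)\le\sum_s\frac1sH_t(16\sqrt s\,y).\tag{9}$$
It suffices to take $t=1$ and one magnitude $u\ge1/(4\sqrt d)$. If $u\ge1/8$, the term $s=1$ is at least $8u$. Otherwise choose the least power of four $s$ with $\sqrt s\,u\ge1/8$. Then $s<1/(16u^2)\le d$, and its term is at least $1/s\ge u^2$.

Insert (9) into (2). By (7),
$$\inf_{t>0}\{kt+H_t(v)/r\}=T_k(D_rv).$$
Choose a nearly optimal threshold for each term on the right side, and let $t$ be the sum of these thresholds. Since $H_t$ is nonincreasing in $t$,
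$$T_k(\tilde y)\le(1+\varepsilon)T_k(y)+16\sum_s\sqrt s\,T_k(D_{Qs}\tilde y).$$
The functional $T_k$ is additive on nonnegative decreasing vectors. Dominance and the triangle inequality, applied to both halves of (2), give
$$\|\tilde y\|\le(1+\varepsilon)\|y\|+\mathcal E,\qquad\|y\|\le(1+\varepsilon)\|\tilde y\|+\mathcal E,\qquad\mathcal E=16\sum_s\sqrt s\,\|D_{Qs}\tilde y\|.\tag{10}$$
These hold for all symmetric norms at once. From now on we apply Theorem 3 with accuracy $\varepsilon/4$. By (10), a norm is then $\varepsilon$-preserved if $\mathcal E\le\varepsilon\|\tilde y\|/4$ for every $z$.

*Proof of Theorem 1.* We may assume that $N<n$ and that some norm satisfies the hypothesis. Let $Q$ be the largest integer for which the size bound of Theorem 3 is at most $N$. This choice does not depend on the norm. We have $Qd\le n$. If the constant in the hypothesis is large, then $Qd\ge W(d_+)$ for every norm satisfying it.

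Let $r\le n$. For $k\le n/r$, (8) gives
$$(D_r\tilde y)_k\le\frac{T_{kr}(\tilde y)}{kr}\le\frac{\|\tilde y\|}{\phi(kr)}.$$
Every index $i\le\lceil n/r\rceil$ lies in $[k,2k]$ for some power of two $k\le n/r$. A 0–1 vector with at most $2k$ ones has norm at most $2\phi(k)$. Summing over these $k$,
$$\|D_r\tilde y\|\le C\log n\cdot\max_{k\le n/r}\frac{\phi(k)}{\phi(kr)}\,\|\tilde y\|.$$
Hence
$$\mathcal E\le C_2\log^2n\cdot\Delta\,\|\tilde y\|,\qquad\Delta=\max_{s\le d,\ kQs\le n}\frac{\sqrt s\,\phi(k)}{\phi(kQs)}.$$

Put $\alpha=\varepsilon/(4C_2\log^2n)$, and choose the constant in $d_+$ so that $d_+\ge d/\alpha^2$. Suppose $\Delta>\alpha$, with witnesses $s,k$ and $m=kQs$. Then $\phi(m)\le\sqrt{d_+}\,\phi(k)$, so $(k,m)$ is admissible in (1). It gives
$$W(d_+)>d_+\cdot Qs\cdot\frac{\alpha^2}s\ge Qd,$$
a contradiction. Thus $\mathcal E\le\varepsilon\|\tilde y\|/4$. $\square$

*Proof of Corollary 5.* (1) Since $\|v\|_1/n\le\|v\|_{(m)}\le m\|v\|_1/n$, we have $\|D_rv\|_{(m)}\le(m/r)\|v\|_{(m)}$. Hence $\mathcal E\le(32m/Q)\|\tilde y\|_{(m)}$. Take $Q=\lceil128M/\varepsilon\rceil$.

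(2) We may assume $d\le n$. For $p>1$, integrate (2) against $p(p-1)t^{p-2}\,dt$. The term $H_t(v)$ integrates to $\|v\|_p^p$. The term $G_t(v)$ integrates to
$$\Big(p+p(p-1)\int_1^{4\sqrt d}t^{p-3}\,dt\Big)\|v\|_p^p\le C_Pd^{\max\{0,P/2-1\}}\log n\cdot\|v\|_p^p .$$
Take $Q$ to be $4/\varepsilon$ times the last coefficient, rounded up. The case $p=1$ follows by continuity.

(3) We reduce to a bank of polynomial size. Here $R_m$ denotes the population risk. Restrict to the span of the support. By John's theorem, there are coordinates in which $|z|\le R_1(z)\le\sqrt d\,|z|$, and then $\mathbb E|X|\le d^{3/2}$.

Write $R_m(z)=\int_0^\infty\Theta(F(t))\,dt$, where $F(t)=\Pr(|z^\top X|>t)$ and $\Theta(u)=1-(1-u)^m$. We have $\Theta'(0)=m$, and on $[0,1]$ we have $|\Theta'|\le m$ and $|\Theta''|\le m^2$. If $F=F_0+F_1$ with $F_0\ge0$ and $0\le F_1\le\delta$, it follows that
$$\Big|R_m(z)-\int\Theta(F_0)-m\int F_1\Big|\le m^2\delta R_1(z).\tag{11}$$

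Take $\delta=c\varepsilon/M^2$ and $B=d^{3/2}/\delta$. Move each point $x$ with $|x|>B$ to $Bx/|x|$, and multiply its mass by $|x|/B$. This outer part has mass at most $\delta$ before and after the move, and its contribution $\int F_1$ is unchanged. Renormalizing divides the masses by a number in $[1,1+\delta]$. Applying (11) before and after shows that each $R_m$, $m\le M$, changes by at most $CM^2\delta R_1\le\varepsilon R_m/4$.

The new law is supported in the ball of radius $B$. By the Vapnik–Chervonenkis inequality for halfspaces, some sample of size $n$ has tail functions within $C\sqrt{d/n}$ of the true ones, uniformly in $z$ and $t$. Its risks are then within $CMB|z|\sqrt{d/n}$ of the true risks. A value of $n$ polynomial in $Md/\varepsilon$ makes this at most $\varepsilon R_1(z)/4$. Apply part (1) to that sample with accuracy $\varepsilon/4$. $\square$

## C Lower bounds

### C.1 Retaining probes

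*Proof of Theorem 2.* Let $(k,m)$ attain $W(d_-)$, and put $\beta=\phi(m)/\phi(k)$, so $1\le\beta^2\le d_-$. Set
$$s=\lceil256K^2\beta^2\log n\rceil\le d,\quad q=\lfloor m/k\rfloor,\quad b=\min\{\lfloor d/s\rfloor,\lfloor n/q\rfloor\},\quad w=\max\{1,\lfloor k/b\rfloor\}.$$
By Hoeffding's inequality and a union bound, there are $q$ vectors in $\{\pm1\}^s$ whose pairwise inner products have magnitude at most $2\sqrt{s\log n}$.

Place a copy of this family in each of $b$ disjoint coordinate blocks, and repeat every vector $w$ times. This uses $bqw\le\max\{bq,kq\}\le n$ rows. Let the other rows be zero. Since $d/s\ge d_-/\beta^2$,
$$bq\ge\tfrac14\min\{n,W(d_-)\}.$$

Suppose $|I|\le bq/2$. Then at least $\lceil b/2\rceil$ blocks contain a vector with no copy in $I$. Select $b'=\min\{\lceil b/2\rceil,k\}$ of these blocks. Considering the cases $b\le k$ and $b>k$ shows that $k/4\le b'w\le k$.

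In each selected block, let $z$ equal a missing vector divided by $2\sqrt{s\log n}$, and let $z'$ equal the first coordinate vector. Let both vanish elsewhere. Then $|x_i^\top z|\le|x_i^\top z'|$ for every $i\in I$, so $F(z)\le F(z')$.

On the other hand, $z$ has $b'w$ responses equal to $\sqrt s/(2\sqrt{\log n})\ge8K\beta$. By (8), $\phi(b'w)\ge\phi(k)/4$. Therefore
$$\|Az\|\ge2K\phi(m),\qquad\|Az'\|=\phi(b'wq)\le\phi(m).$$
This contradicts $\|Az\|\le F(z)\le F(z')\le K\|Az'\|$. $\square$

### C.2 Arbitrary encodings

**Lemma 10 (Placements determine the risk).** *If two norms $R,R'$ on $\mathbb R^d$ share a $K$-optimal placement at every target, then $\sup(R/R')\le(2K+1)^2\inf(R/R')$.*

*Proof.* Let $U,U'$ be the dual norms, so that $\min_{a^\top z=1}R(z)=1/U(a)$. It suffices to prove the same bound for $U/U'$. Suppose that
$$\frac{U(v)}{U'(v)}=t^2\frac{U(u)}{U'(u)},\qquad t>1.$$
Rescale $v$ so that $U(v)=tU(u)$. Then $U'(u)=tU'(v)$. For $a=u+v$, we get $U(a)\ge(t-1)U(u)$ and $U'(a)\ge(t-1)U'(v)$. A shared placement $z$ for $a$ satisfies
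$$1=u^\top z+v^\top z\le U(u)R(z)+U'(v)R'(z)\le\frac{2K}{t-1}.$$
Hence $t\le2K+1$. $\square$

*Proof of Theorem 6.* Put $K'=(2K+1)^2$. Choose $\alpha>0$ small in terms of $K$, and then $c_K$ small in terms of $\alpha$. Let $r$ be a power of two between $\alpha d/(2\log M)$ and $\alpha d/\log M$. Put $n=Mr$ and $\lambda=\sqrt{d/r}$. By the choice of $c_K$, both $d$ and $n/d$ exceed any prescribed constant.

Let $A$ have independent standard Gaussian entries, and write $R^A(z)=\|Az\|_{(M)}$. Split its rows into $M$ groups $(x_{j,k})_{k\le r}$. For a Hadamard sign matrix $(\omega_{lk})$ of order $r$, define
$$v_{j,l}=r^{-1/2}\sum_k\omega_{lk}x_{j,k}.$$
These $n$ test vectors are independent standard Gaussian vectors in $\mathbb R^d$.

The Chevet–Gordon inequality (Gordon, 1985) states that, for any norm and a standard Gaussian vector $\xi\in\mathbb R^n$,
$$\mathbb E\sup_{|z|=1}\|Az\|\le\mathbb E\|\xi\|+\sqrt d\sup_{|y|=1}\|y\|.$$
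Since $\|y\|_{(M)}\le\sqrt{M/n}\,|y|$, the right side is at most $\sqrt{2\log(2M)}+\lambda\le2\lambda$.

Call $A$ *regular* if it is well conditioned, if $R^A(z)\le8\lambda|z|$ for all $z$, and if all rows and test vectors have length in $[\sqrt d/2,2\sqrt d]$. Markov's inequality and Gaussian concentration for singular values and lengths show that $A$ is regular with probability at least $1/2$.

With probability at least $1/2$, one of $M$ uniform draws lands in group $j$. The first such draw is uniform in that group. For regular $A$, this gives
$$R^A(v_{j,l})\ge\frac1{2r}\sum_k|x_{j,k}^\top v_{j,l}|\ge\frac{|v_{j,l}|^2}{2\sqrt r}\ge\frac{\lambda\sqrt d}8 .$$

Fix a codeword used by some regular bank. Among the regular banks using it, choose $A'$ with $R^{A'}(e_1)$ at least half the supremum. By Lemma 10, every regular $A$ with this codeword has $R^A\le2K'R^{A'}$. All its test vectors therefore satisfy
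$$R^{A'}(v_{j,l})\ge\frac{\lambda\sqrt d}{16K'}.\tag{12}$$

The fixed function $R^{A'}$ is $8\lambda$-Lipschitz. Its Gaussian mean is at most $2\sqrt{2d\log(2M)}\le C\sqrt\alpha\,\lambda\sqrt d$, which is below half the right side of (12) for small $\alpha$. By Gaussian concentration and independence, (12) holds for all $n$ test vectors with probability at most $\exp(-cnd/K'^2)$. A union bound over codewords gives
$$2^b\exp(-cnd/K'^2)\ge\tfrac12 .$$
Finally, $nd\ge\alpha Md^2/(2\log M)$. $\square$

## D Fast selection

*Proof of Proposition 4.* Section A uses the dimension only through the bound $2d$ on the size of a dominating set. It suffices to find, at each level, $L$ disjoint sets of size $O(d\log^2n)$ that dominate all but $O(Ld\log n)$ of the other active rows. The exceptional rows are stored as well.

Start with a pool $P$ containing all active rows. If $|P|\le C_3Ld\log n$, for a large constant $C_3$, declare the pool exceptional and stop. Otherwise, for a uniform subset $T\subset P$ of size $48d$, let $\tau_T(x)\in[0,\infty]$ be the least constant such that
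$$(x^\top z)^2\le\tau_T(x)\sum_{j\in T}(x_j^\top z)^2\qquad\text{for all }z.$$

Take $x$ uniform in $P$. Given $x\notin T$, exchangeability shows that its leverage in $T\cup\{x\}$ exceeds $1/3$ with probability at most $1/16$. When it does not, $\tau_T(x)\le1/2$. Also $\Pr(x\in T)\le1/16$. Hence at least half the pool satisfies $\Pr_T(\tau_T(x)>1/2)\le1/4$.

For given $T$, estimates $\hat\tau\in[\tau_T,2\tau_T]$ for all rows can be computed, with failure probability $n^{-C}$, in $O((\operatorname{nnz}(A)+n+d^3)\log n)$ operations. As in Cohen et al. (2015), one applies a Johnson–Lindenstrauss map to the square root of the pseudoinverse of $\sum_{j\in T}x_jx_j^\top$. A random vector in its kernel detects the infinite scores.

Draw $C\log n$ independent sets $T$, and accept each row that has $\hat\tau\le1$ in at least half the trials. By Hoeffding's inequality, outside an event of probability $n^{-6}$, at least half the pool is accepted and every accepted row has $\Pr_T(\tau_T(x)\le1)\ge1/4$.

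Now use a fresh random permutation of $P$ to draw $L$ disjoint subsets of size $48d\lceil C\log n\rceil$, and add one to each $S_l$. Each subset is uniform, so it can be coupled to contain $\lceil C\log n\rceil$ independent copies of $T$. By a union bound, outside a further event of probability $n^{-6}$, every subset dominates every accepted row. Remove the accepted rows and the drawn rows from the pool, and repeat. The accepted rows that were not drawn form $V$.

The pool at least halves in each round, so there are $O(\log n)$ rounds and $|S_l|=O(d\log^2n)$. Across all levels there are $O(\log^3n)$ score computations, which gives the running time. The halvings are chosen at random, and Lemma 9 fails with probability at most $n^{-4}$ per level. The total failure probability is at most $1/n$. $\square$
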